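# Additive gene (G)-environment (E) interaction can be identified and tested from cases alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The case-only design is generally held to measure only multiplicative G×E interaction, so that main effects and additive interaction require controls. This paper shows that all of these can be recovered from cases. For independent exposures of any type, we give a necessary and sufficient condition on the pattern of additive interactions for cases to determine the population distribution of the exposures, and hence every relative risk. The condition holds whenever three interactions of the highest order involve disjoint sets of exposures. For $d$ binary exposures and $n$ cases, estimation is then possible at rate $\sqrt{\log d/n}$ without knowledge of these interactions or their order. In the simplest setting, two auxiliary risk factors yield explicit weights that make the cases representative of the population. If the auxiliary factors are continuous, they may act on an unknown non-multiplicative scale, and at most one scalar is left undetermined. Under the liability threshold model, even absolute risks are estimable at rate $n^{-1/2}$. Without auxiliary factors, we obtain exact case-only tests of additive and of mechanistic interaction for exposures with at least three levels. No result assumes that the disease is rare.

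## 1 Introduction

Additive interaction is the form of G×E interaction most closely tied to causal mechanism and to public health decisions [1, 2]. When G and E are independent in the population, multiplicative interaction can be estimated without controls [3]. A standard caveat is that this case-only design gives neither main effects nor the relative excess risk due to interaction (RERI) [2, 4]. Accordingly, tests of additive interaction that exploit independence use controls [5, 6, 7]. Cases alone have been used to infer mechanistic interaction under assumptions on the direction of the main effects [8].

Tchetgen Tchetgen, Shi, Sofer and Wong [7] showed that additive interaction is captured by the mean, among cases, of a product of exposures centered at their population means. They remarked that this suggests a case-only test, but that the centering constants are unknown. They therefore estimated the constants from controls under a rare disease assumption. They also left open the estimation of risk differences.

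In this paper, we determine when the cases themselves reveal the population distribution. Selection on disease makes independent risk factors dependent, and this dependence can be inverted. Section 2 gives a closed form inversion in the simplest setting. Section 3 shows what can be tested from G and E alone. Section 4 contains the main result, an exact criterion for identification (Theorem 1), together with rates of estimation (Theorem 2). Section 5 removes the requirement that any factor be additive on the risk scale (Theorem 3), and recovers risk differences.

The closest earlier work is of three kinds. Chatterjee and Carroll [9] and Evans and Didelez [10] used independence to recover population quantities under outcome dependent sampling, with both cases and controls observed. Work on unknown truncation recovers a population from selected units only, but takes it to belong to a Gaussian or other parametric family [11, 12]. Here the marginal distributions are unrestricted. Finally, Sturmfels and Zwiernik [13] studied related families of binary tables algebraically. For binary variables, the moment identities behind Result 1 are their equation (15), and the construction in the easier direction of Theorem 1 is a version of their Proposition 5.5. The converse direction, which is the one that gives identification, appears to be new. The role of three factors is reminiscent of latent class identification [14].

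## 2 Case-only characterization of additive interaction

Suppose that $n$ independent cases are observed, and no controls. Let $P$ be the population law of the exposures, $\mu$ the probability of disease $D=1$ given the exposures, and $\pi>0$ the prevalence. The data are drawn from the *case law*

$$dQ=\mu\,dP/\pi. \tag{1}$$

We write $\mathbb E$ for expectation under $P$ and $\mathbb E_1$ for expectation under $Q$. None of $P$, $\mu$ and $\pi$ is known.

### 2.1 Binary exposures

Let $A=(A_1,A_2)$ consist of a binary variant and a binary environmental exposure. By (1), the ratio $R(a)=Q(A=a)/P(A=a)$ equals $\Pr(D=1\mid A=a)/\pi$. Thus

$$RERI=\{R(1,1)-R(1,0)-R(0,1)+R(0,0)\}/R(0,0),$$

and only the population law of $A$ is missing.

Suppose that two further bounded risk factors $Z_1,Z_2$ are recorded on each case. Assume that $A,Z_1,Z_2$ are mutually independent in the population and that

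$$\mu=m(A)+f_1(Z_1)+f_2(Z_2), \tag{2}$$

where $m,f_1,f_2$ are unrestricted. Let $\widetilde Z_j=Z_j-\mathbb E_1Z_j$ and $\sigma=\mathbb E_1(\widetilde Z_1\widetilde Z_2)$.

**Result 1.** *Suppose that $\delta_j=\mathbb E_1Z_j-\mathbb EZ_j$ is nonzero for $j=1,2$. Then $\sigma\ne0$, and for every bounded function $u$,*

$$\mathbb E\,u(A)=\mathbb E_1\{W u(A)\},\qquad W=\frac12\Big(1+\frac{\widetilde Z_1\widetilde Z_2}{\sigma}\Big).$$

To see this, center $u(A),Z_1,Z_2$ at their population means. A product of two or three of the centered variables has mean zero among cases, because each term of (2) is independent of at least one factor in the product. Now recenter at the case means, writing $\delta_u=\mathbb E_1u-\mathbb Eu$ and $\widetilde u=u-\mathbb E_1u$. This gives

$$\sigma=-\delta_1\delta_2,\qquad \mathbb E_1(\widetilde u\widetilde Z_j)=-\delta_u\delta_j,\qquad \mathbb E_1(\widetilde u\widetilde Z_1\widetilde Z_2)=2\delta_u\delta_1\delta_2. \tag{3}$$

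Hence $\mathbb E_1(Wu)=\mathbb E_1u+\mathbb E_1(\widetilde u\widetilde Z_1\widetilde Z_2)/(2\sigma)=\mathbb E_1u-\delta_u$, as claimed.

The weights $W$, which may be negative, depend only on the case law. They identify the RERI and all relative risks for $A$. The argument applies to any type of exposure $A$, and it does not need $A_1$ and $A_2$ to be independent.

### 2.2 Test incorporating G-E independence

Let $p_j=\mathbb EA_j$, and let $\beta_3$ be the additive interaction of $A_1$ and $A_2$. When these exposures are independent, the statistic $U=(A_1-p_1)(A_2-p_2)$ of [7] satisfies

$$\mathbb E_1U=\beta_3\,p_1(1-p_1)p_2(1-p_2)/\pi .$$

Estimate $p_j$ by $\widehat p_j=n^{-1}\sum_i\widehat W_iA_{j,i}$, where $\widehat W$ uses sample moments. The Appendix shows that such a weighted mean of $u(A)$ has influence function

$$IF_u=\tfrac12\{(u-\mathbb Eu)(V_1+V_2-V_1V_2)-\delta_uV_1V_2\},\qquad V_j=(Z_j-\mathbb EZ_j)/\delta_j. \tag{4}$$

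The sample mean of $(A_1-\widehat p_1)(A_2-\widehat p_2)$ is therefore asymptotically normal, with influence function

$$U-\mathbb E_1U-\delta_{A_2}IF_{A_1}-\delta_{A_1}IF_{A_2}.$$

Provided that its variance is positive, standardization gives a consistent case-only test of $\beta_3=0$ at any prevalence. The delta method likewise gives confidence intervals for the RERI.

### 2.3 Covariates

All identification statements in this paper may be applied within levels of covariates $X$. Independence is then needed only given $X$, the risk may depend on $X$ arbitrarily, and the identified relative risks are conditional on $X$.

## 3 Exposures with more than two levels

Now suppose that only $A_1$ and $A_2$ are recorded, and that they are real valued and independent in the population. For three cases, let $O$ consist of their sorted $A_1$ values and their sorted $A_2$ values, and let

$$s=\prod_{1\le i<l\le3}\operatorname{sign}\{(A_{1,i}-A_{1,l})(A_{2,i}-A_{2,l})\}.$$

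Call the triple *informative* if neither exposure has ties. Then $s$ is the sign of the permutation that matches the two sets of ranks. Fisher and Lee [15] introduced this sign to measure association between angles.

We say that there is *no mechanistic interaction* if

$$D=\max\{B_1(A_1,\omega),B_2(A_2,\omega)\}$$

for some binary functions $B_1,B_2$ and background causes $\omega$ independent of $(A_1,A_2)$. That is, no sufficient cause needs to involve both exposures [16]. Monotonicity is not assumed.

**Result 2.** *Let $\rho(O)=\Pr(s=1\mid O)$ for an informative triple of cases.*

*(a) If $\mu=f_1(A_1)+f_2(A_2)$, then $\rho=1/2$ almost surely.*

*(b) Conversely, if $\rho=1/2$ almost surely, then $Q$ is a total variation limit of case laws with independent exposures and additive risk. No case-only test of additivity has power exceeding its size at such a $Q$.*

*(c) If there is no mechanistic interaction, then $1/3\le\rho\le2/3$ almost surely. Both bounds are attained.*

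For a test of additivity, split the cases into disjoint triples and compute $\sup_K|\sum_i s_i I(O_i\in K)|$ over lower orthants $K\subset\mathbb R^6$. By (a), calibration by independent sign changes gives a valid test at every sample size. Orthants form a Vapnik-Chervonenkis class, so the critical value is $O(\sqrt n)$. The statistic grows linearly unless $\rho=1/2$ almost surely. By (b), this test is consistent against every alternative that any case-only test can detect.

By (c), under no mechanistic interaction the number of positive signs among $N$ informative triples is stochastically between Binomial$(N,1/3)$ and Binomial$(N,2/3)$. This gives a finite sample test with no assumption on the direction of any effect. The restriction is nontrivial: $\rho=1$ if disease occurs exactly when $A_1=A_2$.

Part (a) expresses a rank constraint of the kind used for finite mixtures [17]. Part (b) explains the traditional view of the design. A binary exposure yields no informative triple, and a multiplicative risk has $\rho=1/2$. In these situations, more than two factors must be considered.

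## 4 A unified criterion for identification

Let $A_1,\dots,A_d$ be independent in the population, with laws $P_1,\dots,P_d$. Each exposure takes values in an arbitrary measurable space with at least two distinguishable points. A block of dependent variables, such as variants in linkage disequilibrium, counts as one exposure. A *model* is a pair $(P,\mu)$ with $P=\otimes_jP_j$.

A *structure* $\mathcal K$ is a nonempty family of subsets of $\{1,\dots,d\}$ that is closed under taking subsets. The risk *obeys* $\mathcal K$ if it is almost surely a sum of bounded functions, each involving only the exposures in one member of $\mathcal K$.

Write $\mu=\sum_T\mu_T$ for the Hoeffding decomposition [18], in which $\mu_T$ depends on the exposures in $T$ and integrates to zero in each of them. Then $\mu$ obeys $\mathcal K$ exactly when $\mu_T=0$ for all $T\notin\mathcal K$. *The structure of $\mu$* is the smallest one that it obeys, so that $\mu_F\neq0$ for each maximal member $F$. The *order* of $\mu$ is the largest size of a member of its structure.

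The following is the many-exposure version of the moment restriction in [7].

**Lemma 1.** *Suppose that $\mu$ obeys $\mathcal K$ and that $N\notin\mathcal K$. For bounded functions $u_j(A_j)$ and any bounded function $h$ of the exposures outside $N$,*

$$\mathbb E_1\Big\{h\prod_{j\in N}(u_j-\mathbb Eu_j)\Big\}=0 .$$

Indeed, each term of $\mu$ omits some $j\in N$, and one may integrate over that exposure first. The main theorem describes exactly when two populations can produce the same cases. Let $\triangle$ denote symmetric difference.

**Theorem 1.** *Let $\mathcal K,\mathcal K'$ be structures and let $S\subseteq\{1,\dots,d\}$. The following are equivalent.*

*(i) There exist a model $(P,\mu)$ with structure $\mathcal K$ and a model $(P',\mu')$ obeying $\mathcal K'$ that have the same case law and satisfy $\{j:P_j\ne P_j'\}=S$.*

*(ii) $F\triangle S\in\mathcal K'$ for every maximal member $F$ of $\mathcal K$.*

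*When (ii) holds, the models in (i) can be chosen to have positive risks and equal prevalence.*

Here $\mathcal K$ represents the true interactions and $\mathcal K'\supseteq\mathcal K$ those that the analyst allows. The theorem says that $P_j$ is identified at every model with structure $\mathcal K$ if and only if $j$ lies in no set $S$ satisfying (ii). If only $S=\emptyset$ satisfies (ii), then the cases determine $P$. They then determine $\mu/\pi=dQ/dP$, and so every relative risk and RERI. The criterion does not depend on the types of the exposures, and no exceptional set of parameter values has to be excluded.

For two exposures that are allowed to interact, every $S$ satisfies (ii). This is the classical limitation of the case-only design. Three further consequences follow.

*One isolated factor.* Take $\mathcal K'=\mathcal K$, and suppose that exposure $j$ affects risk but interacts with nothing. If $j\notin S$, then (ii) forces $S=\emptyset$. If $j\in S$, every other maximal set must equal $S\setminus\{j\}$. Hence $P$ is identified whenever there are at least two other maximal sets. For example, one non-interacting variant suffices when each of several other variants interacts with the same environmental exposure.

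*Bounded order.* Suppose that $\mu$ has order $k$ and that all interactions of order at most $k$ are allowed. For $|F|=k$, condition (ii) reads

$$|F\cap S|\ge|S|/2. \tag{5}$$

Thus $|S|\le2k$. However large $d$ is, a competing model can misstate the distributions of at most $2k$ exposures.

*Three disjoint interactions.* No nonempty $S$ satisfies (5) for three disjoint sets $F$. So if $k\ge1$ and three disjoint $k$-way interactions are present, every other population law compatible with the cases requires a risk of higher order. Two disjoint interactions are not enough: if $F_1,F_2$ are the only maximal sets, then $S=F_1\cup F_2$ satisfies (ii).

### 4.1 Estimation when the interactions are unknown

The last consequence suggests choosing the model of least order that fits the cases. For simplicity, let the exposures be binary with frequencies $p_j\in(0,1)$, and put

$$M_T=\mathbb E_1\prod_{j\in T}A_j,\qquad c_T=\mathbb E_1\prod_{j\in T}(A_j-p_j).$$

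The $c_T$ are scaled additive interactions, and $c_{\{1,2\}}=\mathbb E_1U$. By orthogonality,

$$\frac{\mu(a)}{\pi}=\sum_Tc_T\prod_{j\in T}\frac{a_j-p_j}{p_j(1-p_j)}. \tag{6}$$

Fix $\alpha\in(0,1)$ and let $\varepsilon=\{\log(4d/\alpha)/(2n)\}^{1/2}$. Consider the models whose case moments $M_T$ are all within $\varepsilon\sqrt{|T|}$ of their sample versions. Such models exist, because the empirical law is itself a case law. Choose one of least order, and denote its order and parameters by $\widehat k,\widehat p_j,\widehat c_T$.

**Theorem 2.** *Let $\mu$ have order $k\ge1$. Statements (a) and (b) hold together with probability at least $1-\alpha$, with constants depending only on their subscripts.*

*(a) Suppose that $|c_F|\ge\gamma>0$ for three disjoint sets $F$ of size $k$. Then*

$$\max_j|\widehat p_j-p_j|+\max_T|\widehat c_T-c_T|\le C_{k,\gamma}\,\varepsilon,$$

*and $\widehat k=k$ whenever $C_{k,\gamma}\varepsilon<\gamma$.*

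*(b) Without that condition, $|\widehat p_j-p_j|\le C_k\varepsilon^{1/(2k+1)}$ for all but at most $2k$ indices $j$.*

*(c) The exponent in (b) cannot be improved. For fixed $d\ge4k+1$ there is $b>0$ with the following property. For all large $n$ and every estimator, some model of order at most $k$ gives probability at least $1/4$ to the event that more than $2k$ of the errors $|\widehat p_j-p_j|$ are at least $b\,n^{-1/(4k+2)}$.*

The rate $\sqrt{\log d/n}$ in (a) is the rate of the sample versions of the $c_T$ when the population frequencies are known exactly. The estimator uses no knowledge of $k$, of $\gamma$, or of which exposures interact.

## 5 Relaxing additivity on the risk scale

Polygenic effects are usually modeled as additive on a liability or logistic scale, in which case (2) fails. We now leave the scale unspecified. Let $A$ be arbitrary, for instance the pair (G, E). Let $Z_j$ take values in an open interval $I_j$, every open subinterval of which has positive probability. One may think of $Z_1,Z_2$ as polygenic scores built from different chromosomes. Assume that $A,Z_1,Z_2$ are independent in the population and that

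$$\mu=\phi(\eta),\qquad \eta=m(A)+f_1(Z_1)+f_2(Z_2). \tag{7}$$

The function $m$ is unrestricted, and each $f_j$ has a continuous, nowhere vanishing derivative. The function $\phi$ is positive and continuously differentiable on an open interval containing the range of $\eta$, and $(\log\phi)'$ is strictly monotone.

This class contains the identity, the logistic function and the normal distribution function $\Phi$ of the liability threshold model. It also contains $1-e^{-\eta}$, which describes independent causal pathways. It excludes $\phi=\exp$, under which $Z_1,Z_2$ remain independent of $A$ among cases and so carry no information about it.

**Theorem 3.** *Suppose that (7) holds and that $m(A)$ is not almost surely constant. Suppose also that any two values of $m$ differ by less than the length, possibly infinite, of the range of $f_1+f_2$. Let $(P^*,\phi^*,\eta^*)$ be another model of the form (7), with risk $\mu^*$ and the same case law.*

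*(a) There are constants $\lambda\neq0$, $\kappa$, $\tau$ and $C>0$ such that, almost surely,*

$$\eta^*=\lambda\eta+\kappa,\qquad \mu^*=Ce^{-\tau\eta}\mu,\qquad dP^*\propto e^{\tau\eta}dP .$$

*(b) If the models agree on $P(Z_1\le z)$ for a single $z\in I_1$, then $P^*=P$ and all relative risks agree.*

*(c) If both models use $\phi=\Phi$, or both use $\phi(\eta)=1-e^{-\eta}$, then $P^*=P$ and $\mu^*=\mu$. If both are logistic, then $\mu^*=\mu$ or $\mu^*=1-\mu$.*

With the scale unknown, cases thus identify the joint effect $m$ of G and E up to an affine transformation. One population number, such as the median of one score, then identifies the RERI. Such a number is needed when $\eta$ is bounded, since every $\tau$ in (a) is then realized by a model of the form (7). Under the liability threshold model no outside information is needed, and even the prevalence is identified.

To estimate risks in that model, let $A$ take finitely many values, let $I_1,I_2$ be bounded, and let

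$$\mu_\theta=\Phi(m_A+b_1Z_1+b_2Z_2).$$

Suppose that the true $\theta=(m,b_1,b_2)$ is interior to a compact set $\Theta$ on which $b_1b_2\ne0$. For two records $x,y$ of $X=(A,Z_1,Z_2)$, let $x^j,y^j$ be the records obtained by exchanging their $j$th components. Following the pairwise conditioning idea of Liang and Qin [19], let $\widehat\theta$ maximize $\sum_{i<l}L_\theta(X_i,X_l)$ over $\Theta$, where

$$L_\theta(x,y)=\sum_{j=1}^3\log\frac{\mu_\theta(x)\mu_\theta(y)}{\mu_\theta(x)\mu_\theta(y)+\mu_\theta(x^j)\mu_\theta(y^j)} .$$

Estimate $\Pr(D=1\mid A=a)$ by the harmonic mean of $\mu_{\widehat\theta}$ over cases with $A=a$. Estimate $\pi$ by its harmonic mean over all cases.

**Result 3.** *Under these conditions and those of Theorem 3, the estimators of $\theta$, of the prevalence and of the absolute risks are $\sqrt n$-consistent and jointly asymptotically normal. The same therefore holds for all risk differences and for the additive interaction $\beta_3$.*

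## 6 A numerical illustration

Let $A_1,A_2,Z_1,Z_2$ be independent and binary, with frequencies $0.5$, $0.2$, $0.1$ and $0.1$, and let

$$\mu=0.01\,(0.4+A_1+A_2+A_1A_2+3Z_1+3Z_2).$$

Then $\Pr(D=1\mid A)=0.01(1+A_1)(1+A_2)$, so that $RERI=1$. Among cases, $A_1$ and $A_2$ are independent with frequencies $2/3$ and $1/3$. The usual case-only analysis cannot distinguish this population from one in which neither exposure has any effect.

Direct calculation gives $\sigma=-0.0225$. The third moments in (3) are $0.0075$ for $A_1$ and $0.006$ for $A_2$. Result 1 returns

$$p_1=\frac23-\frac{0.0075}{0.045}=0.5,\qquad p_2=\frac13-\frac{0.006}{0.045}=0.2,$$

and hence the correct RERI. By (4), the asymptotic variance of $\widehat p_1$ is $4.46/n$, compared with $0.25/n$ for a random sample of the population. In this example, about 18 cases do the work of one population control.

## 7 Conclusion

Cases carry considerably more information than the case-only odds ratio extracts. Theorem 1 gives the exact condition under which they determine the population distribution and all relative risks. Theorem 3 shows that the phenomenon persists on the other standard non-multiplicative scales. The results apply equally to any selected sample, with $D$ denoting participation.

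There are important limitations. Identification relies on independence and on the absence of some interactions, and population stratification must be handled through covariates. Precision is poor when the auxiliary factors are weak, so well chosen controls remain valuable. The estimator of Theorem 2 is not claimed to be computationally efficient, and for an unknown scale we have proved identification only. Semiparametric efficiency bounds and performance on real data remain to be studied.

## Appendix

**Derivation of (4).** The estimator is the sample version of $\mathbb E_1u+\xi/(2\sigma)$, where $\xi=\mathbb E_1(\widetilde u\widetilde Z_1\widetilde Z_2)$. It is a smooth function of means of bounded variables. By (3), the influence functions of the two central moments are

$$IF_\sigma=\widetilde Z_1\widetilde Z_2+\delta_1\delta_2,$$

$$IF_\xi=\widetilde u\widetilde Z_1\widetilde Z_2-2\delta_u\delta_1\delta_2+\delta_1\delta_2\widetilde u+\delta_u\delta_2\widetilde Z_1+\delta_u\delta_1\widetilde Z_2 .$$

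Since $\xi/\sigma=-2\delta_u$, the delta method gives $IF_u=\widetilde u+(IF_\xi+2\delta_uIF_\sigma)/(2\sigma)$. Substituting $\widetilde Z_j=\delta_j(V_j-1)$ and $\widetilde u=u-\mathbb Eu-\delta_u$ yields (4). $\square$

**Proof of Result 2.** (a) Let $g_1<g_2<g_3$ and $e_1<e_2<e_3$ be the values in $O$. In the population, the six matchings of these values are equally likely given $O$. Among cases, (1) weights each matching by the product of its three risks. Therefore

$$2\rho(O)-1=\frac{\det[\mu(g_i,e_l)]}{\operatorname{per}[\mu(g_i,e_l)]},$$

where per denotes the permanent. An additive matrix has rank at most two, so the determinant vanishes.

(b) The determinant is also zero when there are ties or when the permanent is zero. The hypothesis thus makes it zero $P_1^3\otimes P_2^3$-almost everywhere.

Partition the range of each exposure into finitely many cells. Each $3\times3$ minor of the resulting table of case probabilities is $\pi^{-3}$ times an integral of this determinant. So the table has rank at most two, as does the table of cell averages of $\mu$. Along refining partitions that generate the Borel sets, these averages converge to $\mu$ in $L^1(P)$.

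A nonnegative matrix of rank at most two is a sum of two nonnegative matrices of rank at most one [20]. Hence $\mu$ is an $L^1(P)$ limit of functions $v_1(A_1)w_1(A_2)+v_2(A_1)w_2(A_2)$ whose factors are nonnegative step functions. Adding small constants makes the factors strictly positive. Now

$$(v_1w_1+v_2w_2)\,dP=\Big(\frac{v_1}{v_2}+\frac{w_2}{w_1}\Big)(v_2\,dP_1)(w_1\,dP_2).$$

After normalization, the right side is the case law of a bounded additive risk with independent exposures. The statement about power follows because, for fixed $n$, rejection probabilities are continuous in total variation.

(c) Draw three independent members of the population, together with their background causes. Let $\mathcal C$ be the event that all three are cases. Let $\mathcal C_j$ be the event that $\mathcal C$ holds and at least two members have $B_j=1$. By the pigeonhole principle, $\mathcal C=\mathcal C_1\cup\mathcal C_2$.

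On $\mathcal C_1$, exchange the $A_2$ values of the first two members with $B_1=1$. The choice of this pair depends only on the $A_1$ values and background causes, which are independent of the exchangeable $A_2$ values. The exchange is thus a measure preserving involution. It maps $\mathcal C_1$ to itself, preserves $O$ and reverses $s$. The same argument applies to $\mathcal C_2$ with the roles of the exposures interchanged. Hence, for every event $K$ determined by $O$,

$$\Pr(\mathcal C,K,s=1)\le\sum_{j=1}^2\Pr(\mathcal C_j,K,s=1)=\sum_{j=1}^2\Pr(\mathcal C_j,K,s=-1)\le2\Pr(\mathcal C,K,s=-1).$$

The same holds with the signs reversed, which proves the bounds.

For sharpness, let the exposures take values $0,1,2$, let $\omega$ be uniform on $\{1,2\}$, and let $B_j=I(A_j=\omega)$. The risk matrix is proportional to

$$\begin{pmatrix}0&1&1\\1&1&2\\1&2&1\end{pmatrix}.$$

Even matchings have total weight 4 and odd matchings have total weight 2, so $\rho=2/3$. Exchanging two columns gives $\rho=1/3$. $\square$

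**Proof of Theorem 1.** Write $P_ju$ for the mean of $u$ under $P_j$.

Assume (i), and suppose that $N=F\triangle S\notin\mathcal K'$ for some maximal $F\in\mathcal K$. The component $\mu_F$ is nonzero, so it has nonzero integral against some product of bounded functions $u_j$, $j\in F$. Since $\mu_F$ integrates to zero in each variable, centering these functions does not change the integral:

$$\mathbb E\Big\{\mu_F\prod_{j\in F}(u_j-P_ju_j)\Big\}\ne0 .$$

For $j\in S\setminus F$, choose a bounded $u_j$ with $P_ju_j\ne P_j'u_j$. Put

$$H=\prod_{j\in F}(u_j-P_ju_j)\prod_{j\in S\setminus F}(u_j-P_j'u_j).$$

We compute the mean of $H$ among cases in both models.

For $j\in F\setminus S$ we have $P_j=P_j'$. So every factor of $H$ indexed by $N$ is centered under $P'$. Lemma 1, applied to $(P',\mu')$, gives $\mathbb E_1H=0$.

Under $(P,\mu)$, the term $\mathbb E(\mu_TH)$ vanishes unless $T\supseteq F$, because the factors indexed by $F$ are centered under $P$. By maximality of $F$, only $T=F$ contributes. Thus

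$$\pi\,\mathbb E_1H=\mathbb E\Big\{\mu_F\prod_{j\in F}(u_j-P_ju_j)\Big\}\prod_{j\in S\setminus F}(P_ju_j-P_j'u_j)\neq0 .$$

This contradiction proves (ii).

Conversely, assume (ii). Let $P_j$ be uniform on two points, and let $r_j$ take the values $1/2$ and $3/2$ at those points. Put $dP_j'=r_j\,dP_j$ for $j\in S$, and $P_j'=P_j$ otherwise. With sums over the maximal members $F$ of $\mathcal K$, define

$$\mu=\epsilon\sum_F\prod_{j\in F}r_j,\qquad \mu'=\epsilon\sum_F\ \prod_{j\in F\setminus S}r_j\prod_{j\in S\setminus F}r_j^{-1}.$$

For small $\epsilon>0$, both functions take values in $(0,1)$. Since $\mu\,dP=\mu'\,dP'$, the case laws and the prevalences agree. By (ii), $\mu'$ obeys $\mathcal K'$. Finally, $\mu_F=\epsilon\prod_{j\in F}(r_j-1)\neq0$ for every maximal $F$, so the structure of $\mu$ is $\mathcal K$. $\square$

**Proof of Theorem 2.** By Hoeffding's inequality, the probability that some sample moment is farther than $\varepsilon\sqrt{|T|}$ from $M_T$ is at most

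$$\sum_{r\ge1}2d^r(\alpha/4d)^r\le\alpha .$$

Work on the complementary event. The true model is then a candidate, so $\widehat k\le k$. The case moments $M_T'$ of the fitted model satisfy

$$|M_T'-M_T|\le2\varepsilon\sqrt{|T|}. \tag{8}$$

We use polynomials in commuting variables $t_j$ with $t_j^2=0$. Write $t^T=\prod_{j\in T}t_j$, let $\|\cdot\|$ be the sum of absolute coefficients, and let $[\,\cdot\,]_{>k}$ denote the part of degree above $k$. Put $M(t)=\sum_TM_Tt^T$ and $c(t)=\sum_Tc_Tt^T$. Since $1+t_jA_j=\{1+t_j(A_j-p_j)\}(1+t_jp_j)$,

$$M(t)=c(t)\,e^{p\cdot t}. \tag{9}$$

*(a)* Let $F_1,F_2,F_3$ be the three sets and let $j$ be any index. Set to zero all variables outside $F_1\cup F_2\cup F_3\cup\{j\}$, leaving at most $3k+1$ variables. We claim that

$$\|\ell\|\le C_{k,\gamma}\,\big\|[c\,e^{\ell}]_{>k}\big\| \tag{10}$$

for every linear form $\ell$ and every $c$ of degree at most $k$, provided that both have coefficients in $[-1,1]$ and that $|c_{F_i}|\ge\gamma$ for $i=1,2,3$.

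Suppose not. By compactness there are sequences $c_\nu\to c$ and $0\ne\ell_\nu\to\ell$ such that

$$\ell_\nu/\|\ell_\nu\|\to\Lambda,\qquad \big\|[c_\nu e^{\ell_\nu}]_{>k}\big\|/\|\ell_\nu\|\to0 .$$

We use twice the fact that, for any nonempty $S$, one of the three disjoint sets satisfies $|F\cap S|<|S|/2$.

First suppose that $\ell=\sum_i\ell_it_i\neq0$. Let $S$ be its support and choose $F$ as above. Then $c'=ce^\ell$ has degree at most $k$, and

$$c\prod_{i\in S\setminus F}(1+\ell_it_i)=c'\prod_{i\in S\cap F}(1-\ell_it_i).$$

On the left, $t^{F\cup S}$ has coefficient $c_F\prod_{i\in S\setminus F}\ell_i\ne0$ and degree $k+|S\setminus F|$. The right side has degree at most $k+|S\cap F|$, which is smaller. This is impossible.

Next suppose that $\ell=0$. Let $c^{(k)}$ denote the part of $c$ of degree $k$. We have

$$[c_\nu e^{\ell_\nu}]_{>k}=\ell_\nu c_\nu^{(k)}+O(\|\ell_\nu\|^2),$$

so $\Lambda c^{(k)}=0$. Let $S$ be the support of $\Lambda$, choose $F$ as above, and rescale the variables so that $\Lambda=\sum_{i\in S}t_i$.

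Expand $c^{(k)}$ in the variables outside $S$, and let $g$ be the coefficient of $t^{F\setminus S}$. Then $g$ is a nonzero homogeneous polynomial of degree $r=|F\cap S|<|S|/2$ in the variables of $S$, and $\Lambda g=0$. Let $\Lambda^\dagger$ be the adjoint of multiplication by $\Lambda$ in the monomial basis. In degree $r$ one has the standard identity $\Lambda^\dagger\Lambda-\Lambda\Lambda^\dagger=(|S|-2r)I$ [21]. Therefore

$$0=\|\Lambda g\|_2^2=\|\Lambda^\dagger g\|_2^2+(|S|-2r)\|g\|_2^2>0 .$$

This contradiction proves (10).

Now take $\ell=(p-\widehat p)\cdot t$. By (9), $ce^\ell-\widehat c=(M-M')e^{-\widehat p\cdot t}$. Since $\widehat c$ has degree at most $k$, (8) and (10) give $|\widehat p_j-p_j|\le C_{k,\gamma}\varepsilon$, after enlarging the constant.

For $|T|\le k$, (9) expresses $c_T$ as a fixed polynomial in the frequencies and case moments of the exposures in $T$. It therefore obeys a bound of the same form. For $|T|>k$, both $c_T$ and $\widehat c_T$ vanish. If the error bound is below $\gamma$, then $\widehat c_{F_1}\neq0$, so $\widehat k=k$.

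*(b)* For any set $S$ of size $2k+1$,

$$\prod_{j\in S}(\widehat p_j-p_j)=\sum_{T\subseteq S}\ \prod_{j\in T}(A_j-p_j)\prod_{j\in S\setminus T}(\widehat p_j-A_j).$$

Let $H$ be the sum of the terms with $|T|>k$. By Lemma 1, $H$ has mean zero under the true case law. Each remaining term has $|S\setminus T|>k$, and so has mean zero under the fitted case law. The fitted mean of $H$ is therefore the left side of the display.

The function $H$ is a multilinear polynomial in $2k+1$ exposures, with coefficients bounded in terms of $k$. By (8), $\prod_{j\in S}|\widehat p_j-p_j|\le C_k\varepsilon$. Applying this to the $2k+1$ largest errors proves (b).

*(c)* The diagonal Padé approximant of the exponential [22] provides a polynomial $N$ of degree $k$ such that $N(0)=1$ and

$$N(x)-N(-x)e^x=O(x^{2k+1}).$$

Let $\ell=\delta\sum_jt_j$. Use (6), with $\pi=1/2$, to define two models:

$$p_j=\tfrac12,\quad c=N(\ell);\qquad\qquad p_j'=\tfrac12+\delta,\quad c'=N(-\ell).$$

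Both risks equal $1/2+O(\delta)$. For small $\delta$, these are thus valid models of order at most $k$.

By (9), $M-M'=\{N(\ell)-N(-\ell)e^\ell\}e^{p\cdot t}=O(\delta^{2k+1})$. The cell probabilities of the two case laws are $2^{-d}+O(\delta)$ and differ by $O(\delta^{2k+1})$. Their Kullback-Leibler divergence is therefore $O(\delta^{4k+2})$.

Take $\delta=2b\,n^{-1/(4k+2)}$ with $b$ small. By Pinsker's inequality, the laws of the two samples are within $1/2$ in total variation. Each $\widehat p_j$ is at distance at least $\delta/2$ from $p_j$ or from $p_j'$. As $d\ge4k+1$, one of these alternatives holds for more than $2k$ indices. The probabilities of the two error events, each under its own model, thus sum to at least $1/2$. $\square$

**Proof of Theorem 3.** We compare ratios of partial derivatives, a device familiar from additive regression with an unknown link [23].

(a) Write $\psi=\log\phi$ and $\chi=\log\phi^*$. Both risks are positive, so $P$, $Q$ and $P^*$ are mutually absolutely continuous. Both population laws are products. Hence (1) gives, almost surely,

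$$\psi(\eta)-\chi(\eta^*)=g_0(a)+g_1(z_1)+g_2(z_2)$$

for some functions $g_0,g_1,g_2$.

Discard a null set of values $a$, so that for each remaining $a$ this identity holds for almost every $(z_1,z_2)$. The left side is continuous in $(z_1,z_2)$, and the $Z_j$ have full support. Its mixed differences in $(z_1,z_2)$ therefore vanish everywhere, and its difference between two values of $a$ is constant. Consequently its derivative in $z_j$ depends on $z_j$ alone. Dividing that derivative by $f_j'$, and putting $r_j=(f_j^*)'/f_j'$, we obtain

$$\psi'(\eta)-r_j(z_j)\chi'(\eta^*)=h_j(z_j),\qquad j=1,2, \tag{11}$$

for some functions $h_j$.

Choose $a,a'$ with $m(a)\neq m(a')$, and subtract the two versions of (11) at the same $(z_1,z_2)$. The difference of the $\psi'$ terms is nonzero because $\psi'$ is injective. It equals $r_j(z_j)$ times the difference of the $\chi'$ terms, for both $j=1$ and $j=2$. So $r_1(z_1)=r_2(z_2)$ for all $z_1,z_2$, and both equal a constant $\lambda\ne0$. By (11), $h_1$ and $h_2$ then equal a common constant $\tau$.

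Put $v=f_1+f_2$, and absorb a constant into $m^*$ so that $\eta^*=m^*(a)+\lambda v$. Then

$$\psi'\{m(a)+v\}-\lambda\chi'\{m^*(a)+\lambda v\}=\tau. \tag{12}$$

For any $a,a'$, the range condition provides $v,v'$ with $m(a)+v=m(a')+v'$. By (12) and the injectivity of $\chi'$, we get $m^*(a)+\lambda v=m^*(a')+\lambda v'$. Thus $m^*-\lambda m$ is a constant $\kappa$, and $\eta^*=\lambda\eta+\kappa$.

The range of $\eta$ is a union of pairwise overlapping open intervals, and so is an interval. Integrating (12) over it gives

$$\phi^*(\lambda\eta+\kappa)=Ce^{-\tau\eta}\phi(\eta). \tag{13}$$

Together with (1), this proves (a).

(b) The ratio of the two population densities of $Z_1$ is proportional to $e^{\tau f_1}$. If $\tau\neq0$, this ratio is strictly monotone, and the two distribution functions differ at every point of $I_1$. Hence $\tau=0$.

(c) In each case, (13) extends to all real $\eta$ by analyticity.

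For $\Phi$, let $\eta\to\infty$. If $\lambda<0$, the left side of (13) decays faster than any exponential and the right side does not. So $\lambda>0$ and the left side tends to one, which forces $\tau=0$ and $C=1$.

For $1-e^{-\eta}$, (13) reads

$$1-e^{-\kappa}e^{-\lambda\eta}=Ce^{-\tau\eta}-Ce^{-(\tau+1)\eta}.$$

Distinct exponentials are linearly independent. Matching the terms with positive coefficients gives $\tau=0$ and $C=1$.

For the logistic function, (13) reads $1+e^{-\eta}=Ce^{-\tau\eta}(1+e^{-\kappa-\lambda\eta})$. Hence $C=1$ and $\tau\in\{0,1\}$, so that $\mu^*=\mu$ or $\mu^*=e^{-\eta}\mu=1-\mu$. $\square$

**Proof of Result 3.** The law $P\otimes P$ is invariant under each exchange. At the true $\theta$, each term of $L_\theta$ is thus the log conditional probability of the observed arrangement, given the two arrangements related by that exchange. When the two arrangements coincide, the term is a constant. It follows that the true $\theta$ maximizes the expected criterion.

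Let $\theta^*$ be another maximizer and put $f=\log(\mu_{\theta^*}/\mu_\theta)$. Equality in Jensen's inequality gives

$$f(x)+f(y)=f(x^j)+f(y^j),\qquad j=1,2,3. \tag{14}$$

This holds almost everywhere, and hence everywhere by continuity. Fixing $y$ in (14) shows that $f$ is additive in the three components. So $dP^*\propto e^{-f}dP$ is a product law, and $(P^*,\mu_{\theta^*})$ has case law $Q$. Theorem 3(c) gives $\mu_{\theta^*}=\mu_\theta$, and so $\theta^*=\theta$.

The negative expected Hessian is a sum of three conditional Fisher informations. Suppose that it vanishes in a direction $(\dot m,\dot b_1,\dot b_2)$. Put $h=\dot m_A+\dot b_1Z_1+\dot b_2Z_2$ and $\psi=\log\Phi$. Then $\psi'(\eta)h$ satisfies (14), and so is additive. Differentiating in $z_j$ shows that

$$\psi''(\eta)h+(\dot b_j/b_j)\psi'(\eta) \tag{15}$$

depends on $z_j$ alone.

Subtract the two versions of (15). The result is free of $a$, whereas $\psi'(\eta)$ varies with $a$. Thus $\dot b_j=\lambda b_j$ for a common $\lambda$, and (15) is constant. We may now write $h=\lambda\eta+\kappa_A$, and (15) is the derivative in $\eta$ of $(\lambda\eta+\kappa_a)\psi'(\eta)$. For each $a$, this function is affine on an interval, and hence on $\mathbb R$ by analyticity. It tends to zero as $\eta\to\infty$, so it vanishes identically. Since $\psi'>0$, we have $\lambda=\kappa_a=0$. The Hessian is therefore nonsingular.

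The criterion is a U-statistic whose kernel has bounded derivatives of every order on $\Theta$. The uniform law of large numbers gives consistency. A Taylor expansion and the projection theorem for U-statistics [18] give asymptotic linearity of $\widehat\theta$. Finally, by (1),

$$\pi^{-1}=\mathbb E_1(1/\mu_\theta),\qquad \Pr(D=1\mid A=a)^{-1}=\mathbb E_1(1/\mu_\theta\mid A=a).$$

The risk is smooth in $\theta$ and bounded away from zero, so the delta method completes the proof. $\square$
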